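\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{assumptionE}{Assumption (E)}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{Dependence between Bayesian neural network units:\\ a proof by nested events}
\author{Claude}
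\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Units in the same layer of a finite-width Bayesian neural network are in general dependent.
For elliptical weight priors, Vladimirova, Arbel and Girard showed that exceedances of two
thresholds by two units are positively or negatively correlated according to whether the
thresholds have equal or opposite signs, and they determined when the correlation vanishes at
a zero threshold. We give a short proof of their theorem. After rescaling, we condition on the
weights instead of the previous layer. The two tail events are then nested, and the whole
theorem can be read off from the expression $\min(a,b)-ab$. We also correct the sign on two
half-axes and obtain a sharp bound on the dependence.
\end{abstract}

\section{Introduction}

Starting from a deterministic input $\bh^{(0)}$, a Bayesian neural network computes
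\begin{equation}
\label{eq:network}
  \bg^{(\ell)} = (\bW^{(\ell)})^\T \bh^{(\ell-1)}, \qquad
  \bh^{(\ell)} = \phi(\bg^{(\ell)}), \qquad \ell \ge 1.
\end{equation}
Here $\bW^{(\ell)}$ is a random $H_{\ell-1}\times H_\ell$ matrix of weights, and the activation
function $\phi$ is measurable. The coordinates of $\bg^{(\ell)}$ and $\bh^{(\ell)}$ are the
pre-activations and post-activations of layer~$\ell$.

With independent, suitably scaled Gaussian weights, the units of a layer become independent as
the widths grow \citep{neal1996,matthews2018,lee2018}. At finite width, independence typically
fails from the second layer on \citep{long2019}, and the exact priors of linear and ReLU
networks are non-Gaussian \citep{zavatone2021,noci2021}.
\citet[Theorem~2.2]{vladimirova2021} found the sign of this dependence for elliptical priors and
arbitrary activation functions. Their proof, the only one we know of, conditions on the
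previous layer. It shows by a change of variables that two conditional probabilities are
monotone functions of one norm, and applies Chebyshev's covariance inequality. Zero thresholds
are then analysed in a separate computation.

This note reverses the order of conditioning. The result is one identity, which replaces both
the covariance inequality and the separate computation. The theorem is stated in
Section~\ref{sec:dependence} and illustrated in Section~\ref{sec:examples}. Its proof, in
Appendix~\ref{app:dependence}, uses no outside result other than Fubini's theorem.

\section{Dependence properties}
\label{sec:dependence}

Fix a layer $\ell$ and two distinct columns $\bW,\tilde\bW$ of $\bW^{(\ell)}$. The dependence
between the pre-activations $g=\bW^\T\bh^{(\ell-1)}$ and $\tilde g=\tilde\bW^\T\bh^{(\ell-1)}$
is measured by
\begin{equation}
\label{eq:delta}
  \Delta^{(\ell)}(z_1,z_2)
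  := \PP(g\ge z_1,\ \tilde g\ge z_2)-\PP(g\ge z_1)\,\PP(\tilde g\ge z_2).
\end{equation}
A random vector is \emph{spherical} if its law is invariant under all orthogonal matrices.
Centered \emph{elliptical} vectors are the linear images of spherical ones \citep{cambanis1981}.

\begin{assumptionE}
The vectors $\bW$, $\tilde\bW$, $\bh^{(\ell-1)}$ are independent. Moreover,
$\bW=\Sigma^{1/2}\bS$ and $\tilde\bW=\Sigma^{1/2}\tilde\bS$, where $\Sigma$ is positive definite
and $\bS,\tilde\bS$ are spherical, neither being almost surely zero.
\end{assumptionE}

The weights entering a unit may thus be dependent and have different distributions. The proof
of \citet{vladimirova2021} treats the case where $\bW$ and $\tilde\bW$ have the same density
$\psi(\boldsymbol{w}^\T\Sigma^{-1}\boldsymbol{w})$. Assumption~(E) contains that case, requires
no density, and lets $\bS$ and $\tilde\bS$ have different laws, in particular different scales.

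\begin{theorem}[Hidden units dependence]
\label{thm:main}
In the network~\eqref{eq:network}, suppose that \textup{(E)} holds at layer $\ell$.
\begin{enumerate}
\item[(i)] If $\ell=1$, then $\Delta^{(\ell)}$ is identically zero.
\item[(ii)] If $z_1,z_2$ are both positive or both non-positive, then
$\Delta^{(\ell)}(z_1,z_2)\ge0$. Otherwise $\Delta^{(\ell)}(z_1,z_2)\le0$.
\item[(iii)] Let $\ell\ge2$ and $p:=\PP\big(\phi(\bg^{(\ell-1)})=0\big)<1$. Then
$\Delta^{(\ell)}(0,z)=\Delta^{(\ell)}(z,0)=0$ for all $z$ if and only if $p=0$.
\end{enumerate}
\end{theorem}

To state the identity behind the theorem, attach to each threshold a sign and the tail that
does not contain the origin:
\[
  s(z)=1,\quad T_z=[z,\infty) \quad\text{if } z>0; \qquad\quad
  s(z)=-1,\quad T_z=(-\infty,z) \quad\text{if } z\le0 .
\]
Let $R=\|\Sigma^{1/2}\bh^{(\ell-1)}\|$, and let $U,V$ be the first coordinates of
$\bS,\tilde\bS$. The variables $R,U,V$ are independent. Writing $a(u)=\PP(Ru\in T_{z_1})$ and
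$b(v)=\PP(Rv\in T_{z_2})$, we show in Appendix~\ref{app:dependence} that
\begin{equation}
\label{eq:identity}
  \Delta^{(\ell)}(z_1,z_2)
  = s(z_1)\,s(z_2)\;\EE\big[\min\{a(U),b(V)\}-a(U)\,b(V)\big].
\end{equation}

\begin{remark}
The wording of Theorem~\ref{thm:main} departs from that of \citet{vladimirova2021} in three
places. Each time, it agrees with what their proof does.
\begin{enumerate}
\item[(a)] Their statement asserts $\Delta^{(\ell)}\ge0$ whenever $z_1z_2\ge0$. This differs
from~(ii) only when one threshold is zero and the other is positive. There the assertion holds
if $p=0$, by~(iii), but it is false for ReLU (Example~\ref{ex:relu}).
\item[(b)] In~(iii) we make explicit that the mass at zero is that of the whole vector feeding
layer $\ell$. The case $p=1$, in which $g=\tilde g=0$, is discarded in their proof too.
\item[(c)] Their statement allows the weights ``possibly different'' elliptical distributions.
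This cannot mean unrelated matrices $\Sigma$ for the two columns, nor ellipticity of the
individual entries alone, since (ii) fails under either reading (Examples~\ref{ex:scatter}
and~\ref{ex:entries}).
\end{enumerate}
\end{remark}

\subsection{Corollaries}

Identity~\eqref{eq:identity} controls the size of the dependence as well as its sign.

\begin{corollary}
\label{cor:bound}
Under \textup{(E)}, $|\Delta^{(\ell)}(z_1,z_2)|\le 1/16$ for all $z_1,z_2$, and the constant
cannot be lowered.
\end{corollary}

The next result was originally derived by extending the theorem to sums and differences of
units. A standard reflection argument is enough. Both corollaries are proved in
Appendix~\ref{app:corollaries}.

\begin{corollary}[\citealp{vladimirova2021}]
\label{cor:rank}
Under \textup{(E)}, Kendall's tau and Spearman's rho of $(g,\tilde g)$ vanish.
\end{corollary}

\section{Examples}
\label{sec:examples}

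The first example treats the usual Gaussian prior. The other two show that the structure in
Assumption~(E) cannot be dropped. None is needed for the proof of Theorem~\ref{thm:main}.

\begin{example}[ReLU]
\label{ex:relu}
Take $\phi(t)=\max(t,0)$, a nonzero input, independent standard Gaussian weights and $\ell\ge2$.
Given a nonzero $\bh^{(k-1)}$, the coordinates of $\bg^{(k)}$ have independent uniform signs.
Hence $1-p=\prod_{k=1}^{\ell-1}(1-2^{-H_k})$, as in \citet{zavatone2021} and \citet{noci2021}.
Identity~\eqref{eq:identity} at $z_1=0$, written out in Equation~\eqref{eq:axis} below, gives
\[
  \Delta^{(\ell)}(0,0)=\frac{p(1-p)}4, \qquad
  \Delta^{(\ell)}(0,z)=-\frac p2\,\PP(\tilde g\ge z)<0 \quad\text{for } z>0 .
\]
\end{example}

From now on the input is the scalar $1$, $H_1=H_2=2$, the layers are independent, and the
first-layer weights are independent standard Gaussians.

\begin{example}[Unrelated matrices]
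\label{ex:scatter}
Let $\phi=\sgn$, so that $\bh^{(1)}$ is uniform on $\{-1,1\}^2$. Let $\bW,\tilde\bW$ be
independent centered Gaussian vectors with unit variances and respective correlations $1/2$ and
$-1/2$. The variances of $(g,\tilde g)$ given $\bh^{(1)}$ are $(3,1)$ or $(1,3)$, with equal
probabilities. Put $\alpha=\PP(\sqrt3N\ge1)$ and $\beta=\PP(N\ge1)$ for a standard Gaussian $N$.
Then
\[
  \Delta^{(2)}(1,1)=\alpha\beta-\Big(\frac{\alpha+\beta}2\Big)^2=-\frac{(\alpha-\beta)^2}4<0 .
\]
\end{example}

\begin{example}[Elliptical entries only]
\label{ex:entries}
In dimension one, centered elliptical means symmetric. Let the second-layer weights be
independent uniform signs, and let $\phi(t)=1+\mathbb{I}[t>0]$, so that $\bh^{(1)}$ is uniform
on $\{1,2\}^2$. Given $\bh^{(1)}$, the event $\{g\ge1/2\}$ has probability $1/4$ if the two
coordinates agree and $1/2$ otherwise. The event $\{\tilde g\ge7/2\}$ has probability $1/16$ and
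forces $\bh^{(1)}=(2,2)$. Thus
\[
  \Delta^{(2)}\Big(\frac12,\frac72\Big)=\frac1{16}\Big(\frac14-\frac38\Big)<0 .
\]
The thresholds are not atoms of $g$ or $\tilde g$, so the inequality persists when the weights
are given densities by adding small independent Gaussian noise.
\end{example}

\section{Discussion}

We obtained the sign of $\Delta^{(\ell)}$, its values on the axes and its largest possible size
from the single identity~\eqref{eq:identity}.

\paragraph{Order of conditioning.}
The reduction to the scalar $R$ is a standard property of elliptical laws \citep{cambanis1981},
and its use for this theorem is due to \citet{vladimirova2021}. Positive quadrant dependence of
variables that are monotone in a shared factor is classical \citep{lehmann1966}. So is the fact
that nested events attain the Fr\'echet--Hoeffding upper bound \citep{nelsen2006}, which gives a
known proof of Chebyshev's inequality by decomposition into level sets. The simplification here
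lies in fixing $(U,V)$ instead of $R$. The functions of $R$ to be compared are then already
indicators, so there is nothing to decompose and their covariance is explicit. This is why a
zero threshold is handled by substitution.

\paragraph{Width and depth.}
The simulations of \citet{vladimirova2021} show dependence weakening with width and
concentrating near the origin with depth. At the origin, Example~\ref{ex:relu} with constant
width $H$ gives the exact value $p(1-p)/4$, where $1-p=(1-2^{-H})^{\ell-1}$. At fixed depth it
decays exponentially in $H$. At fixed width it is largest at the depth where $p$ is closest to
$1/2$, and it then decreases to zero.

\appendix

\section{Proofs of the dependence properties}

\subsection{Dependence}
\label{app:dependence}

We first record that the two units are independent variables multiplied by a common scale.

\begin{lemma}
\label{lem:scale}
Under \textup{(E)}, the pair $(g,\tilde g)$ has the same law as $(RU,RV)$.
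\end{lemma}

\begin{proof}
Condition on $\bh^{(\ell-1)}=\bx$, put $r=\|\Sigma^{1/2}\bx\|$, and choose an orthogonal matrix
$Q$ with $Q\Sigma^{1/2}\bx=r\be_1$. Then $(g,\tilde g)=\big(r\,(Q\bS)_1,\ r\,(Q\tilde\bS)_1\big)$,
which is distributed as $(rU,rV)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The input is deterministic, so $g$ and $\tilde g$ are independent.

\smallskip
(ii) Replacing one of two events by its complement changes the sign of their covariance.
By Lemma~\ref{lem:scale}, therefore,
\[
  s(z_1)s(z_2)\,\Delta^{(\ell)}(z_1,z_2)
  =\PP(RU\in T_{z_1},\ RV\in T_{z_2})-\PP(RU\in T_{z_1})\,\PP(RV\in T_{z_2}).
\]
Each $T_z$ omits $0$ and is stable under multiplication by numbers $\ge1$. So for fixed $u,v$,
each of the sets $\{r\ge0: ru\in T_{z_1}\}$ and $\{r\ge0: rv\in T_{z_2}\}$ is empty or a
half-line extending to $+\infty$. One of them contains the other, whence
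\[
  \PP(Ru\in T_{z_1},\ Rv\in T_{z_2})=\min\{a(u),b(v)\}.
\]
Since $R,U,V$ are independent, the joint probability in the first display is
$\EE\min\{a(U),b(V)\}$, and the product is $\EE[a(U)]\,\EE[b(V)]=\EE[a(U)b(V)]$. This
proves~\eqref{eq:identity}, and (ii) follows because $\min(a,b)\ge ab$ on $[0,1]^2$.

\smallskip
(iii) Take $(z_1,z_2)=(0,z)$. As $\PP(R>0)=1-p$, we have $a(u)=(1-p)\,\mathbb{I}[u<0]$ and
$b(v)\le1-p$. The integrand in~\eqref{eq:identity} is then $p\,\mathbb{I}[U<0]\,b(V)$, so
\begin{equation}
\label{eq:axis}
  \Delta^{(\ell)}(0,z)=-s(z)\;p\;\PP(U<0)\,\PP(RV\in T_z).
\end{equation}
If $p=0$, this vanishes, and so does $\Delta^{(\ell)}(z,0)$, by exchanging the two units. If
$0<p<1$, it gives $\Delta^{(\ell)}(0,0)=p(1-p)\,\PP(U<0)\,\PP(V<0)$. This is positive: the
coordinates of $\bS$ share the symmetric law of $U$ and are not all almost surely zero, and
likewise for $\tilde\bS$ and $V$.
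\end{proof}

\subsection{Corollaries}
\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:bound}]
With $m=\min\{a(U),b(V)\}$, the integrand in~\eqref{eq:identity} lies between $0$ and
$m-m^2\le1/4$. Moreover $m=0$ unless $s(z_1)U>0$ and $s(z_2)V>0$. That event has probability at
most $1/4$, since $U$ and $V$ are independent and symmetric. Equality holds at the origin in
Example~\ref{ex:relu} with $\ell=2$ and $H_1=1$, where $p=1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
For independent copies $(g_i,\tilde g_i)$, $i=1,2,3$, of $(g,\tilde g)$, the two coefficients
are defined by
\[
  \tau=\EE\sgn\big[(g_1-g_2)(\tilde g_1-\tilde g_2)\big], \qquad
  \rho=3\,\EE\sgn\big[(g_1-g_2)(\tilde g_1-\tilde g_3)\big].
\]
Both change sign when $(g,\tilde g)$ is replaced by $(-g,\tilde g)$. By Lemma~\ref{lem:scale}
and the symmetry of $U$, these two pairs have the same law. Hence $\tau=\rho=0$.
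\end{proof}

\end{document}
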